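\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Pol}{\mathbf{P}}
\newcommand{\Mass}[1]{\Sigma #1}
\newcommand{\support}{\boldsymbol{s}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\EC}[1]{\operatorname{EC}_{\alpha,\beta}^{#1}}
\newcommand{\MEC}{\operatorname{MEC}_{\alpha,\beta}}

\title{A short proof that Minimal Effort to Consensus (MEC)\\
is a polarization measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A measure of polarization is expected to get two situations right. A
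unanimous population should receive the value zero, and a population
divided equally between the two ends of the opinion scale should
receive the largest value possible for its size. The first requirement
can usually be read off the definition. The second is an inequality
over all opinion distributions, and it calls for a proof.

Aranda, D\'iaz, Narv\'aez, Palamidessi, Pinz\'on, Valencia, and
Vargas~\cite{mec} recently introduced the \emph{Minimal Effort to
Consensus} (MEC). In their model, finitely many groups hold opinions in
$[0,1]$, and moving a group of mass $p$ over a distance $d$ costs
$p^\alpha d^\beta$, where $\alpha,\beta\ge1$. Polarization is the least
total cost of gathering all groups at one point. Their main
theorem~\cite[Th.~9]{mec} states that MEC meets both requirements. The
proof pushes the groups outward one at a time, showing at each step that
the minimum cost rises even though the minimizer may move and groups may
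merge. It then analyzes the distributions at which this process stops.

We give a direct proof that leaves the distribution where it is. Take
the effort needed by the evenly divided population as a budget, and
share it among the groups in proportion to their masses. Each group can
then afford to travel a certain distance, which we call its
\emph{reach}. By the inequality of arithmetic and geometric means
(AM--GM), the reaches of any two groups add up to at least $1$, the
length of the scale. The intervals accessible to the groups therefore
meet pairwise, so they have a common point. Consensus at that point
stays within the budget.

This argument provides two things.

\paragraph{A simpler proof.}
We obtain the theorem of Aranda et al.\ for all $\alpha,\beta\ge1$ and
all finitely supported distributions on $[0,1]$
(Theorem~\ref{thm:main}). The tools are AM--GM for two numbers and the
convexity of $t\mapsto t^\beta$. The proof needs no derivatives, no
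iteration, and no case distinction on the parameters, and it assumes no
result from~\cite{mec}.

\paragraph{Additional information.}
Under the same assumptions, the bound holds group by group: we exhibit a
point at which no group spends more per unit of mass than the evenly
divided population does at its optimum (Lemma~\ref{lem:reach}).
Inspecting the case of equality shows that the evenly divided population
is the only maximizer of its mass (Corollary~\ref{cor:unique}).

Section~\ref{sec:preliminaries} recalls the definitions.
Section~\ref{sec:sharing} introduces the reach of a group and states the
results. Section~\ref{sec:conclusion} compares the argument with earlier
work. The complete proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:preliminaries}

The notions and notation of this section are those of~\cite{mec}.

\begin{definition}[Opinion Distributions]
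A function $\pi:[0,1]\to\mathbb{R}_{\ge0}$ is an \emph{opinion
distribution} if the set $\support(\pi)=\{x\mid\pi(x)>0\}$ is finite and
non-empty. Its \emph{mass} is
$\Mass{\pi}\eqdef\sum_{x\in\support(\pi)}\pi(x)$, and $\Dset$ denotes
the set of opinion distributions. We call $\pi$ a \emph{consensus} if
$\support(\pi)$ is a single point, and \emph{extremal} if
$\pi(0)=\pi(1)=\Mass{\pi}/2$. The unique extremal distribution of mass
$\Mass{\pi}$ is denoted by $\pi^*$.
\end{definition}

The two requirements of the Introduction now take the following form.

\begin{definition}[Polarization Measure]\label{def:pol}
A function $\Pol:\Dset\to\mathbb{R}_{\ge0}$ is a \emph{polarization
measure} if (1)~$\Pol(\pi)=0$ for every consensus $\pi$, and
(2)~$\Pol(\pi)\le\Pol(\pi^*)$ for every $\pi\in\Dset$.
\end{definition}

\begin{definition}[MEC]
For $\alpha,\beta\ge1$, $\pi\in\Dset$, and $y\in[0,1]$, the \emph{effort
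to a consensus at $y$} and the \emph{minimal effort to consensus} are
\[
\EC{\pi}(y)\eqdef\sum_{x\in\support(\pi)}\pi(x)^\alpha|x-y|^\beta,
\qquad
\MEC(\pi)\eqdef\min_{y\in[0,1]}\EC{\pi}(y).
\]
The minimum exists by continuity, and a point attaining it is an
\emph{optimal consensus point}.
\end{definition}

\section{Sharing the Effort to Consensus}\label{sec:sharing}

Fix $\alpha,\beta\ge1$ and $\pi\in\Dset$, and write
$h\eqdef\Mass{\pi}/2$. Bringing $\pi^*$ to the midpoint of the scale
costs $2h^\alpha2^{-\beta}$ in total, or $h^{\alpha-1}2^{-\beta}$ per
unit of mass. Since $\MEC$ is a minimum, we can bound $\MEC(\pi)$ by
this total if we find a single point to which $\pi$ can be brought as
cheaply. The midpoint itself does not always serve.

\begin{example}\label{ex:midpoint}
Take $\alpha=3$ and $\beta=2$, and let $\pi$ have mass $6$ at $0$ and
mass $4$ at $1$. Then $\EC{\pi}(1/2)=70$, whereas
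$\EC{\pi^*}(1/2)=62.5$. The majority is too costly to move that far.
\qed
\end{example}

We therefore ask how far each group can travel if it spends
$h^{\alpha-1}2^{-\beta}$ per unit of mass.

\begin{definition}[Reach]\label{def:reach}
The \emph{reach} of the group at $x\in\support(\pi)$ is
\begin{equation}\label{eq:reach}
r_x\eqdef\frac12\left(\frac{h}{\pi(x)}\right)^{\frac{\alpha-1}{\beta}},
\qquad\text{so that}\qquad
\pi(x)^\alpha r_x^\beta=\pi(x)\,h^{\alpha-1}2^{-\beta}.
\end{equation}
\end{definition}

A group holding more than half of the mass may have reach less than
$1/2$. In that event the other groups are light, and their longer
reaches make up the difference. This is the idea behind our only lemma.

\begin{restatable}[Common Reach]{lemma}{commonReach}\label{lem:reach}
Let $\alpha,\beta\ge1$ and $\pi\in\Dset$. There is a point $y\in[0,1]$
such that $|x-y|\le r_x$ for every $x\in\support(\pi)$.
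\end{restatable}

\begin{example}
In Ex.~\ref{ex:midpoint} the reaches are $r_0=5/12$ and $r_1=5/8$, so
both groups can afford any point of $[3/8,5/12]$. At $y=3/8$ the effort
is $55.375<62.5$. The optimal consensus point is $8/35$, which lies
outside this interval. The argument never has to locate it.
\qed
\end{example}

Adding up the efforts of the groups at the point given by
Lem.~\ref{lem:reach} yields the main theorem.

\begin{restatable}[MEC is a Polarization Measure]{theorem}{mainTheorem}
\label{thm:main}
For all $\alpha,\beta\ge1$, the function $\MEC$ is a polarization
measure. Explicitly, it vanishes on every consensus, and every
$\pi\in\Dset$ satisfies
\[
\MEC(\pi)\le\MEC(\pi^*)
=2\left(\frac{\Mass{\pi}}{2}\right)^{\alpha}2^{-\beta}.
\]
\end{restatable}

The same estimates settle the case of equality. This supplement is not
needed for Th.~\ref{thm:main}.

\begin{restatable}[Unique Maximizer]{corollary}{uniqueMaximizer}
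\label{cor:unique}
Let $\alpha,\beta\ge1$ and $\pi\in\Dset$. If $\MEC(\pi)=\MEC(\pi^*)$,
then $\pi=\pi^*$.
\end{restatable}

\section{Conclusions and Related Work}\label{sec:conclusion}

We have derived the maximality of the extremal distribution under MEC
from a fact about pairs of groups: their masses have product at most
$h^2$, so their reaches have sum at least $1$.

The statement of Th.~\ref{thm:main} is due to Aranda et
al.~\cite[Ths.~4 and~9]{mec}, and theirs is the only earlier proof we
know for the full parameter range. It rests on their theorem on shifts
away from consensus~\cite[Th.~7]{mec}. That theorem is assembled from a
median argument for $\beta=1$, first-order conditions and the Envelope
Theorem for $\beta>1$, and a second envelope argument for merging
masses. Repeated shifts lead to a distribution on $\{0,1\}$, which is
handled by a two-point theorem~\cite[Th.~8]{mec}. When $\beta=1$ they
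may instead stall with mass at an interior median, a case treated
separately. Lem.~\ref{lem:reach} takes the place of all these steps. We
keep one ingredient: the bound $h^2$ on the product of two masses also
appears in their two-point argument. Cor.~\ref{cor:unique} is not part
of their main theorem, though it can also be obtained by tracking
equality in their proof. Their shifting theorem describes the effect of
individual moves, a separate question that we do not address.

The passage from pairwise intersecting intervals to a common point is
the one-dimensional case of Helly's theorem~\cite{helly}, and we include
its short proof. Reducing distance constraints to conditions on pairs is
also a classical technique in minimax facility location; see Dearing and
Francis~\cite{dearing} and Francis, Lowe, and Ratliff~\cite{francis}.
What we add is the choice of radii in~\eqref{eq:reach}, which makes this
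technique apply to the sum that defines MEC.

When $\alpha=1$, every reach equals $1/2$ and the midpoint is within
reach of all groups. For $\beta=2$ one then recovers the familiar proof
of Popoviciu's bound of $1/4$ on the variance of a probability
distribution on $[0,1]$~\cite{popoviciu}. The role of the evenly divided
population as the most polarized one is well established. It appears in
the work of Esteban and Ray~\cite{esteban}, and Lee and Sobel~\cite{lee}
use this population as a reference point for their Wasserstein index.

\appendix

\section{Proofs for Sharing the Effort to Consensus}\label{app:proofs}

Throughout, $h=\Mass{\pi}/2$ and $r_x$ is the reach defined
in~\eqref{eq:reach}.

\subsection{Proof of Lemma~\ref{lem:reach}}

\commonReach*
\begin{proof}
Distinct points $x,z\in\support(\pi)$ satisfy $\pi(x)+\pi(z)\le2h$, so
$\pi(x)\pi(z)\le h^2$ by AM--GM. Using AM--GM again, together with
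$\alpha\ge1$, we get
\begin{equation}\label{eq:pair}
r_x+r_z\;\ge\;2\sqrt{r_xr_z}
\;=\;\left(\frac{h^2}{\pi(x)\pi(z)}\right)^{\frac{\alpha-1}{2\beta}}
\;\ge\;1.
\end{equation}
Since $z-x\le1$, it follows that $z-r_z\le x+r_x$, and this also holds
when $z=x$. Let $y$ be the largest of the numbers $0$ and $z-r_z$ for
$z\in\support(\pi)$. Then $y\in[0,1]$, and $x-r_x\le y\le x+r_x$ for
every $x\in\support(\pi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\mainTheorem*
\begin{proof}
A consensus has zero effort at its own support point, which gives
condition~(1) of Def.~\ref{def:pol}. For condition~(2), let
$\pi\in\Dset$ and take $y$ from Lem.~\ref{lem:reach}.
By~\eqref{eq:reach},
\begin{equation}\label{eq:sum}
\MEC(\pi)\le\EC{\pi}(y)
\le\sum_{x\in\support(\pi)}\pi(x)^\alpha r_x^\beta
=2h^\alpha2^{-\beta}.
\end{equation}
Since $t\mapsto t^\beta$ is convex, every $t\in[0,1]$ satisfies
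\[
\EC{\pi^*}(t)=h^\alpha\bigl(t^\beta+(1-t)^\beta\bigr)
\ge2h^\alpha2^{-\beta},
\]
with equality at $t=1/2$. Hence
$\MEC(\pi^*)=2h^\alpha2^{-\beta}\ge\MEC(\pi)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:unique}}

\uniqueMaximizer*
\begin{proof}
Equality holds throughout~\eqref{eq:sum}. Thus $y$ is an optimal
consensus point, and $|x-y|=r_x>0$ for every $x\in\support(\pi)$. There
are support points on both sides of $y$, since otherwise moving $y$ to
the nearest support point would shorten every distance. For any support
points $z<y<x$, inequality~\eqref{eq:pair} gives
\[
1\ge x-z=r_x+r_z\ge2\sqrt{r_xr_z}\ge1,
\]
which forces $z=0$, $x=1$, and $r_0=r_1=1/2$. So
$\support(\pi)=\{0,1\}$ and $y=1/2$. The derivative of $\EC{\pi}$ at
this interior minimum is
$\beta\,2^{1-\beta}\bigl(\pi(0)^\alpha-\pi(1)^\alpha\bigr)$, and it must
vanish. Therefore $\pi(0)=\pi(1)$, that is, $\pi=\pi^*$.
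\end{proof}

\end{document}
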